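# Learning to Defer with Losses That Stay Consistent under Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to defer (L2D) trains a model either to predict or to pay for an expert's answer. Its consistency guarantees concern the surrogate loss as written, whereas training often clips gradients, reweights examples, or memorizes them. We show that, with a positive consulting cost, no deterministic loss withstands all of these changes. We then propose a formulation that shows the model a random set of candidate actions. It is consistent at every clipping threshold and for a class of base losses closed under reweighting, self-labeling, score noise, and memorization. Conversely, we prove that every finitely randomized cross-entropy formulation that is consistent at all thresholds has the same linear structure. This determines the statistical price of such consistency. With $K$ classes, $J$ experts, $d$ inputs, and a fixed cost, the best formulation that treats classes alike and experts alike needs

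$$\Theta\big(d\,\min\{J^2,K+J\}\,\log(K+J)/\epsilon^2\big)$$

examples to reach regret $\epsilon$. Our loss attains this rate uniformly over the threshold.

## 1 Introduction

An L2D system chooses, for each input, between its own prediction and that of an expert. The standard training method assigns a weight to every class and every deferral option, and minimizes a weighted multiclass loss (Mozannar and Sontag, 2020; Charusaie et al., 2022; Verma et al., 2023).

These losses can underfit. Narasimhan et al. (2022) traced the problem to a label smoothing term created by the consulting cost. Liu et al. (2024) showed that this term shrinks the probability margin by a factor of order $K$. They removed it using the model's current prediction, and asked which base losses their formulation can accept. Later work found a similar flattening when there are many experts, and proposed further losses (Liu et al., 2026; Montreuil et al., 2026).

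This line of work leaves two issues unresolved. First, a smaller margin in a deterministic soft label need not lose any information, so it does not by itself imply a need for more data. Second, the cost is encoded in the *sizes* of the weights, and training need not respect those sizes. Per-example clipping truncates them (Abadi et al., 2016), and a model that memorizes its data can become insensitive to them (Byrd and Lipton, 2019).

*Which L2D losses remain consistent under such training, and how much information must they give up?* Our contributions are as follows.

- We prove that no deterministic surrogate withstands memorization, whatever its dimension, link, or shape. A similar obstruction holds for clipping and covers the label-smoothing-free loss.
- We propose training on random candidate sets. This keeps a margin independent of $K$ and accepts a broad class of convex and nonconvex base losses.
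- We prove a converse for finitely randomized cross-entropy. Consistency at all clipping thresholds forces the distribution of the targets to be a symmetric part plus a linear function of the rewards.
- We determine the optimal sample complexity. With one expert, candidate sets reduce its dependence on $K$ from $K\log K$, the best possible with one sampled label, to $\log K$. Once $J$ exceeds about $\sqrt K$, a single smoothed label is already optimal.

**Related ideas.** Replacing weights by sampling is due to Zadrozny et al. (2003). Random subsets appear in partial-label learning (Feng et al., 2020) and local privacy (Duchi et al., 2018; Ye and Barg, 2018). Menon et al. (2020) and Song et al. (2021) relate clipping to Huber losses, and Chen et al. (2020) use symmetric noise to reduce its bias. Our exchange argument follows Hollander et al. (1977) and Zhang (2004). The last step of our lower bound is a chi-square argument in the style of Acharya et al. (2020). There the information constraint is assumed, while here it is derived from consistency.

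## 2 Preliminaries

### 2.1 Problem Formulation and Existing Losses

**Problem Setup:** Throughout, $K\ge3$, $J\ge1$, and each consultation costs $c\in(0,1/2)$. There are $N=K+J$ actions. An outcome $z=(y,m_1,\dots,m_J)\in\mathcal Z=[K]^{J+1}$ records the label and the experts' answers. The reward of an action is one minus its system loss:

$$r(z)=e_y+\sum_{j=1}^J\big(\mathbb I(m_j=y)-c\big)e_{K+j}.$$

For a conditional distribution $p$ on $\mathcal Z$, write $\bar r=\sum_zp_zr(z)$. Action $a$ has regret $\max_b\bar r_b-\bar r_a$. The regret of a system is the average of this quantity over inputs.

As usual, we treat the scores $u$ at different inputs as free. A link maps scores to actions, and is the argmax on $\mathbb R^N$ unless stated otherwise. A loss is *consistent* if every minimizer of its conditional risk selects an optimal action. It is *calibrated* if every minimizing sequence eventually does so.

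Let $E$ be the zero-sum subspace of $\mathbb R^N$ and $\Pi$ the projection onto it. Permutations act on coordinates, and $\sigma_{ab}$ swaps $a$ and $b$. Norms are Euclidean unless marked otherwise.

**Loss Formulations:** We allow the weights of a weighted loss to be random.

**Definition 1.** A *formulation* consists of a finite, permutation-invariant set of targets $\mathcal T\subset\mathbb R_+^N$ and a distribution $Q_z$ on $\mathcal T$ for each outcome. An example with outcome $z$ receives one target $T\sim Q_z$ and is trained with a base loss $\Psi(u,T)$. The formulation is *anonymous* if it commutes with renaming the classes and renaming the experts.

We write $Q_p=\sum_zp_zQ_z$. The main base loss is the cross-entropy $-\sum_aT_a\log q_a$, where $q=\operatorname{softmax}(u)$. For $J=1$, the label-smoothed loss analyzed by Liu et al. (2024) has the deterministic target

$$T=e_y+c\,\mathbb I(m\ne y)\mathbf 1_{[K]}+(1-c)\mathbb I(m=y)e_{K+1}.$$

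Their label-smoothing-free loss replaces $\mathbf 1_{[K]}$ by the indicator of the currently predicted class. It is deterministic and depends on $u$, so it is covered by Theorem 1 below but not by Definition 1.

### 2.2 Clipping and Memorization Issues in L2D

**Clipping:** Let $\operatorname{clip}_\lambda(g)=\min\{1,\lambda/\|g\|\}\,g$. For a linear head on features $\phi(x)$, clipping the parameter gradient at level $C$ amounts to clipping the score gradient at $\lambda=C/\|\phi(x)\|$. The effective threshold therefore varies with the input, and private training often makes it very small (Bu et al., 2023). We ask for consistency at every threshold.

The cross-entropy gradient is $|T|q-T$, where $|T|=\sum_aT_a$. A point $q$ of the simplex is an *equilibrium* of clipped training if

$$\sum_TQ_p(T)\operatorname{clip}_\lambda(|T|q-T)=0.\tag{1}$$

A formulation is **clip-consistent** if, for every $p$ and $\lambda>0$, every largest coordinate of every equilibrium is an optimal action.

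**Memorization:** Suppose the model can add a private offset $v$ to the scores of each training example, at a penalty $\Omega(v)$. Minimizing over the offsets replaces the loss $\ell$ exactly by

$$\ell^\Omega(u,z)=\inf_v\{\ell(u+v,z)+\Omega(v)\}.\tag{2}$$

Quadratic $\Omega$ gives the Moreau envelope, which underlies standard models of benign overfitting (Shamir, 2022; Zhou et al., 2022; Haas et al., 2023).

Both operations defeat deterministic losses. Let $z$ and $z'$ be the outcomes with labels 1 and 2 on which all experts are correct.

**Theorem 1.** Consider scores in any dimension and any link $\varphi$.

(a) Let $V(u,\cdot)$ be any deterministic update rule, and suppose that $\gamma=\inf\{\|V(u,z)\|:\varphi(u)\ne1\}>0$. Give $z$ and $z'$ probabilities $1/2+\delta$ and $1/2-\delta$, where $0<\delta<1/2-c$. For $\lambda\le\gamma$, every zero of the expected clipped update has regret $1/2-c-\delta$.

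(b) For every real-valued loss $\ell$ bounded below, there is a $\lambda>0$ such that (2) with $\Omega(v)=\lambda\|v\|$ is not calibrated.

The condition $\gamma>0$ says that training does not stall at a wrong decision on noiseless data. Both cross-entropy losses in Section 2.1 satisfy it. The proof, in Appendix A, is the familiar fact that a median follows any point holding a majority of the mass.

## 3 Replacing Label Smoothing by Random Candidate Sets

Theorem 1 suggests encoding the cost in how often a target occurs. Sampling one label from the smoothed distribution does this, but it turns the $1/K$ margin into a real loss of information. We instead sample many actions at once.

**Definition 2.** (Candidate-set formulation) Fix $1\le s\le N/2$ and let $B=4\min\{s,J\}$. The target is the indicator of a set $S\subset[N]$ of size $s$, drawn with probability

$$Q_z(\mathbf 1_S)=\binom Ns^{-1}\Big(1+\frac{\langle r(z),\Pi\mathbf 1_S\rangle}{B}\Big).\tag{3}$$

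The entries of $\Pi r(z)$ are at most 2 in absolute value, and $\|r(z)\|_1\le2J$. Hence the bracket lies in $[1/2,3/2]$, and its average over $S$ is one. To sample from (3), draw $S$ uniformly and accept it with probability half the bracket.

A direct count gives the margin

$$\Pr(a\in S)-\Pr(b\in S)=\frac{s(N-s)}{N(N-1)B}\,(\bar r_a-\bar r_b).$$

For one expert and $s=\lfloor N/2\rfloor$, the factor is at least $1/16$ for every $K$.

Nonlinear training also depends on the joint distribution of the coordinates of $T$. The next definition isolates the relevant property. Write $\bar Q_z(T)=\frac1{N!}\sum_\pi Q_z(\pi T)$.

**Definition 3.** A formulation is *linear* if there is a map $\mu:\mathcal T\to E$ with $\mu(\pi T)=\pi\mu(T)$ for all permutations $\pi$ and

$$Q_z(T)=\bar Q_z(T)+\langle r(z),\mu(T)\rangle.\tag{4}$$

It is also *monotone* if $\mu\not\equiv0$ and $T_a>T_b$ implies $\mu_a(T)\ge\mu_b(T)$.

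Formulation (3) is anonymous, linear, and monotone. Every linear formulation satisfies

$$Q_p(T)-Q_p(\sigma_{ab}T)=(\bar r_a-\bar r_b)\big(\mu_a(T)-\mu_b(T)\big).\tag{5}$$

Thus two equally good actions are exchangeable in the training targets, even when one is a class and the other is a paid expert.

## 4 Theoretical Results: Consistency, Necessity, and Sample Complexity

### 4.1 Consistent Realizations

Call $\xi$ a *supergradient* of $f$ at $u$ if $f(u+v)\le f(u)+\langle\xi,v\rangle+o(\|v\|)$.

**Definition 4.** A continuous base loss $\Psi:\mathbb R^N\times\mathcal T\to[0,\infty)$ is *order-preserving* if:

- **(P1)** $\Psi(\pi u,\pi T)=\Psi(u,T)$ for all $\pi$.
- **(P2)** If $T_a>T_b$ and $u_a>u_b$, then $\Psi(u,T)<\Psi(\sigma_{ab}u,T)$.
- **(P3)** $\Psi(\cdot,T)$ has a supergradient everywhere. If $T_a>T_b$ and $u_a=u_b$, it has one at $u$ with $\xi_a<\xi_b$.

For candidate sets, examples include cross-entropy, the one-vs-all logistic loss, the squared loss, and the nonconvex losses $-\log\sum_{a\in S}q_a$ and $1-\sum_{a\in S}q_a$.

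Call a penalty $\Omega\ge0$ *admissible* if it is continuous, coercive, and permutation-invariant, and has a positive derivative along $e_a-e_b$ wherever $v_a>v_b$. Examples are $\lambda\|v\|_\alpha^k$ with $\lambda,k>0$ and $1<\alpha<\infty$.

**Theorem 2.** Let the formulation be linear and monotone.

(a) For every order-preserving base loss, every minimizer $u$ of the conditional risk satisfies $u_a>u_b$ whenever $\bar r_a>\bar r_b$. Moreover, the formulation is clip-consistent.

(b) Order-preserving losses are closed under the following operations, applied in any order.

1. *Reweighting:* $\omega\circ\Psi$, where $\omega\ge0$ and $\omega'>0$ on an interval containing the range of $\Psi$.
2. *Self-labeling:* $\Psi(u,T)+\beta\min_{T'}\Psi(u,T')$, where $\beta\ge0$.
3. *Score noise:* convolution with an isotropic Gaussian, for losses of polynomial growth.
4. *Memorization:* $\Psi^\Omega$, for any admissible $\Omega$.

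(c) Let $V$ be a continuous update rule with $V(\pi u,\pi T)=\pi V(u,T)$, and with $V_a(u,T)<V_b(u,T)$ whenever $u_a=u_b$ and $T_a>T_b$. Every solution of $\dot u=-\sum_TQ_p(T)V(u,T)$ with $u(0)=0$ has the ordering in (a) at all times $t>0$.

Part (c) covers the clipped gradient of any continuously differentiable order-preserving loss. All the statements are pointwise, so the operations may be unknown and may vary with the input.

When the risk is coercive, compactness upgrades (a) to calibration. This applies to the squared loss after any sequence of these operations with unbounded $\omega$. Randomization therefore achieves what Theorem 1(b) rules out for deterministic losses. The proof is in Appendix B.

### 4.2 Clipping Forces Linearity

The symmetry (5) may seem much stronger than necessary. In fact, clipping alone forces it.

**Theorem 3.** Every clip-consistent formulation is linear.

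**Sketch of proof:** When exactly two actions are optimal, the equilibrium must lie on the mirror $q_a=q_b$ at every threshold. Lower the threshold until it first clips a target whose probability differs from that of its mirror image. That pair pushes the equilibrium off the mirror, unless a second unbalanced pair is clipped at the same moment. A dimension count shows that this coincidence cannot hold on an open set of distributions. All pairs are therefore balanced, and the resulting identities imply (4). The full proof is in Appendix C.

### 4.3 The Optimal Sample Complexity

Linearity limits information, because (4) must remain nonnegative after every permutation of the target. To measure this effect, let the input space have $d$ elements and put

$$\kappa=\min\{J^2,N\}.$$

**Theorem 4.**

(a) Use (3) with $s=\lfloor N/2\rfloor$ if $J^2\le N$, and $s=1$ otherwise. At each observed input, solve (1) with the empirical distribution of the targets and select a largest coordinate. Act arbitrarily at unobserved inputs. For every data distribution and every $\lambda>0$, the expected regret after $n$ examples is at most

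$$C\sqrt{\frac{d\,\kappa\log N}{n}},$$

where $C$ is an absolute constant.

(b) Take any anonymous clip-consistent formulation and any learner that sees the $n$ pairs $(x_i,T_i)$. If its expected regret is at most $\epsilon\le1/100$ on every distribution, then

$$n\ge10^{-5}c^3\,\frac{d\,\kappa\log N}{\epsilon^2}.$$

(c) If every target is a multiple of a single label, then (b) holds with $N$ in place of $\kappa$.

The proofs are in Appendices D and E. Table 1 summarizes the result.

**Table 1:** Sample size, in units of $d/\epsilon^2$, for a fixed positive cost. The first row is the standard bound for empirical mean rewards.

| Information given to the learner | $J=1$ | General $J$ |
|---|---|---|
| Raw outcomes | $O(1)$ | $O(\log(J+1))$ |
| One label, anonymous and clip-consistent | $\Theta(K\log K)$ | $\Theta(N\log N)$ |
| Best anonymous clip-consistent formulation | $\Theta(\log K)$ | $\Theta(\min\{J^2,N\}\log N)$ |

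With few experts, the factor $K$ associated with label smoothing can be reduced to $\log K$, but it cannot be removed. The remaining factor is caused by the cost. For $c=0$ and $J=1$, one can emit $e_y$ with probability $1/2$, emit $e_{K+1}$ with probability $\mathbb I(m=y)/2$, and emit zero otherwise. This formulation is linear and monotone, and counting its labels needs only $O(d/\epsilon^2)$ examples.

With $J^2\ge N$, no anonymous clip-consistent formulation improves on one smoothed label by more than a factor depending on $c$.

## 5 Conclusion and Future Work

**Conclusion:** With a positive consulting cost, consistency that survives clipping and memorization requires randomization. Candidate sets provide it for a broad class of base losses. Clipping forces their linear structure, and this structure determines the optimal sample complexity.

**Future Work:** Our guarantees require training to treat the output coordinates symmetrically, which learned features need not do. Theorems 3 and 4 concern finitely many targets, chosen without knowledge of the threshold or the current prediction. It remains open how much can be saved by combining random targets with the intermediate predictions used by Liu et al. (2024). We have not evaluated the method experimentally.

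## A Proof of Theorem 1

(a) At a zero of the expected clipped update,

$$(\tfrac12+\delta)\|\operatorname{clip}_\lambda V(u,z)\|=(\tfrac12-\delta)\|\operatorname{clip}_\lambda V(u,z')\|\le(\tfrac12-\delta)\lambda.$$

Hence $\|V(u,z)\|<\lambda\le\gamma$, so $\varphi(u)=1$. Class 1 has reward $1/2+\delta$, while deferring has reward $1-c$.

(b) Subtract constants so that $\ell(\cdot,z)$ and $\ell(\cdot,z')$ have infimum zero. Write $\ell^\lambda$ for the envelope. We may assume that $\ell^1$ is calibrated. Class 1 is the only optimal action under the point mass at $z$, so there is a $\gamma>0$ such that

$$\ell(u,z)\ge\ell^1(u,z)\ge\gamma\qquad\text{whenever }\varphi(u)\ne1.$$

Now give $z$ and $z'$ equal probability. By the triangle inequality, the infimum of the $\ell^\lambda$-risk equals

$$\inf_{v,v'}\tfrac12\big(\ell(v,z)+\ell(v',z')+\lambda\|v-v'\|\big),$$

and the risk at $u=v$ is at most the expression being minimized. For small $\lambda$ the infimum is below $\gamma/2$. Minimizing pairs $(v_k,v_k')$ then give a minimizing sequence $u_k=v_k$ with $\ell(u_k,z)<\gamma$ eventually. This sequence selects class 1, which has regret $1/2-c$. ∎

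## B Proof of Theorem 2

Write $\sigma=\sigma_{ab}$ and $\mathcal T_{ab}=\{T:T_a>T_b\}$, and let $D_p(T)=Q_p(T)-Q_p(\sigma T)$.

Suppose $\bar r_a>\bar r_b$. By (5), $D_p\ge0$ on $\mathcal T_{ab}$. It is also positive somewhere on this set. Indeed, some $\mu(T)$ has two unequal coordinates, and after permuting we have $\mu_a(T)>\mu_b(T)$. Equivariance excludes $T_a=T_b$, and monotonicity excludes $T_a<T_b$.

**Part (a).** Let $R(u)=\sum_TQ_p(T)\Psi(u,T)$. If $u_a<u_b$, pairing $T$ with $\sigma T$ gives

$$R(u)-R(\sigma u)=\sum_{T\in\mathcal T_{ab}}D_p(T)\big[\Psi(u,T)-\Psi(\sigma u,T)\big]>0.$$

If $u_a=u_b$, choose a supergradient $\xi^T$ as in (P3) for each $T\in\mathcal T_{ab}$, and use $\sigma\xi^T$ for $\sigma T$. For $T=\sigma T$, average any supergradient with its image under $\sigma$. The resulting supergradient $\xi$ of $R$ satisfies

$$\xi_a-\xi_b=\sum_{T\in\mathcal T_{ab}}D_p(T)(\xi^T_a-\xi^T_b)<0.\tag{6}$$

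So $R$ decreases along $e_a-e_b$. In neither case is $u$ a minimizer.

For clipping, let $h_\lambda(t)=\int_0^t\min\{x,\lambda\}\,dx$. The left side of (1) is the gradient of the convex function

$$\Phi_{p,\lambda}(q)=\sum_{T\ne0}Q_p(T)\,\frac{h_\lambda(\||T|q-T\|)}{|T|}.\tag{7}$$

Every equilibrium therefore minimizes (7). This is the risk of an order-preserving loss in the variable $q$, with loss zero for $T=0$. Hence the formulation is clip-consistent.

**Part (b).** Each operation preserves (P1), nonnegativity, and continuity. For memorization, continuity and attainment follow because the optimal offsets are locally bounded. Fix $T$, suppress it from the notation, and assume $T_a>T_b$ when checking the inequalities.

*Reweighting.* Property (P2) is immediate, and $\omega'(\Psi(u))\xi$ is a supergradient.

*Self-labeling.* The added term is symmetric in $u$ and inherits a supergradient from any minimizing $T'$. When $u_a=u_b$, averaging with its image under $\sigma$ makes coordinates $a$ and $b$ equal.

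*Score noise.* Let $\psi$ be the Gaussian density, $\tau$ its variance, and $F=\psi*\Psi$, which is smooth. For $u_a>u_b$,

$$F(\sigma u)-F(u)=\int_{v_a>v_b}\big[\psi(v-u)-\psi(v-\sigma u)\big]\big[\Psi(\sigma v)-\Psi(v)\big]\,dv>0.$$

For $u_a=u_b$,

$$\partial_aF-\partial_bF=\tau^{-1}\int_{v_a>v_b}(v_a-v_b)\,\psi(v-u)\big[\Psi(v)-\Psi(\sigma v)\big]\,dv<0.$$

*Memorization.* Let $F(u)=\min_v\{\Psi(v)+\Omega(v-u)\}$. Along a line in direction $e_a-e_b$, the penalty increases strictly with the absolute difference of the two coordinates.

For (P2), let $u_a>u_b$ and let $v$ attain $F(\sigma u)$. In each of the following cases, $F(u)<F(\sigma u)$.

- If $v_a<v_b$, use $\sigma v$ in $F(u)$. The penalty is unchanged and $\Psi$ is smaller.
- If $v_a>v_b$, use $v$. The penalty is smaller.
- If $v_a=v_b$, using $v$ gives the same value. A small move along $e_a-e_b$ then lowers both terms.

For (P3), let $v$ attain $F(u)$. Keeping the offset $v-u$ fixed shows that every supergradient $\xi$ of $\Psi$ at $v$ is a supergradient of $F$ at $u$. Suppose $u_a=u_b$. Then $v_a\ge v_b$, since otherwise $\sigma v$ would be better. If $v_a=v_b$, apply (P3) for $\Psi$. If $v_a>v_b$, moving $v$ along $e_b-e_a$ lowers the penalty at a positive rate, so optimality forces $\xi_b-\xi_a>0$.

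**Part (c).** The pairing used for (6) shows that $\dot u_a-\dot u_b>0$ whenever $u_a=u_b$. Thus $u_a-u_b$ is positive for small $t>0$. At a first return to zero its derivative would be nonpositive, which is impossible. ∎

## C Proof of Theorem 3

Put $\rho_z=\Pi r(z)$. Class probabilities and expert accuracies can be prescribed independently. All actions tie when the classes are uniform and each accuracy is $c+1/K\in(0,1)$. It follows that $0$ is interior, in $E$, to the convex hull of the $\rho_z$.

Fix a full-support distribution $p^0$ at which all actions tie. At any full-support distribution, small changes of $p$ can move $\Pi\bar r$ in any direction of $E$. Define

$$\nu_T(q)=\||T|q-T\|,\qquad w_T=\min\{1,\lambda/\nu_T(q)\},\qquad G_z(q,\lambda)=\sum_TQ_z(T)\,w_T\,(|T|q-T).$$

### C.1 Uniqueness and rank

No $Q_z$ is concentrated at zero, since otherwise every $q$ would be an equilibrium under the point mass at $z$. Hence (7) is coercive. Its minimizers are weighted averages of the points $T/|T|$, so they lie in the simplex and are exactly the equilibria. At $\Lambda=\sqrt2\max_T|T|$ no clipping occurs on the simplex, and the equilibrium is unique.

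Suppose the equilibrium at $(p^0,\lambda)$ is unique. Limits of equilibria are equilibria, and a small perturbation of $p^0$ makes any prescribed action uniquely optimal. Every coordinate of this equilibrium is therefore largest, so it equals $o=\mathbf 1/N$.

Moreover, the vectors $G_z(o,\lambda)$ span $E$. To see this, suppose $\sum_zx_zG_z(o,\lambda)=0$. For small $t$, the point $o$ is an equilibrium for the normalization of $p^0+tx$. All actions are then optimal, so $\sum_zx_z\rho_z=0$. The rank of the $G_z(o,\lambda)$ is thus at least that of the $\rho_z$.

Applying this at $\lambda=\Lambda$ shows that the points $T/|T|$ of positive probability are not collinear. On a line missing $T/|T|$, the function $h_\lambda\circ\nu_T$ is strictly convex. Hence (7) is strictly convex for every full-support $p$ and every $\lambda$.

The equilibrium $q(p,\lambda)$ is therefore unique and continuous in $(p,\lambda)$. For every $\lambda$, we have $q(p^0,\lambda)=o$, and the $G_z(o,\lambda)$ span $E$.

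### C.2 Mirror images have equal probability

Fix $a\ne b$. Let $\mathcal F$ be the set of full-support distributions whose optimal actions are exactly $a$ and $b$. It is open in an affine space of dimension $|\mathcal Z|-2$, and its closure contains $p^0$. By continuity, for $p\in\mathcal F$ the equilibrium lies in

$$H=\{q:\textstyle\sum_iq_i=1,\ q_a=q_b\}.$$

On $H$ we have $w_T=w_{\sigma T}$. Subtracting coordinate $a$ from coordinate $b$ in (1) gives

$$\sum_{T\in\mathcal T_{ab}}w_T\,(T_a-T_b)D_p(T)=0.$$

Let $\mathcal U$ consist of those $T\in\mathcal T_{ab}$ for which $D_p(T)$ is not identically zero on $\mathcal F$. Subtract the last identity from its instance at $\lambda=\Lambda$. For all $p\in\mathcal F$ and $\lambda>0$, we obtain

$$\sum_{T\in\mathcal U}(1-w_T)(T_a-T_b)D_p(T)=0\qquad\text{at }q=q(p,\lambda).\tag{8}$$

Suppose $\mathcal U\ne\emptyset$, and put $\bar\nu=\max_{T\in\mathcal U}\nu_T$. On the part of $H$ in the simplex, $\lambda_0\le\bar\nu\le\Lambda$ for some $\lambda_0>0$, because $\nu_T\ge(T_a-T_b)/\sqrt2$ there.

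Choose a nonempty open set $\mathcal F'\subset\mathcal F$ on which:

- $D_p(T)\ne0$ for every $T\in\mathcal U$;
- the $G_z(q(p,\lambda),\lambda)$ span $E$ for every $\lambda\in[\lambda_0,\Lambda]$.

The first condition removes finitely many proper affine subspaces. The second holds near $p^0$, by C.1 and compactness. For $p\in\mathcal F'$, define

$$\lambda_p=\sup\{\lambda:\bar\nu(q(p,\lambda))>\lambda\}\in[\lambda_0,\Lambda],\qquad q_p=q(p,\lambda_p).$$

Continuity gives $\bar\nu(q_p)=\lambda_p$. If only one $T\in\mathcal U$ attained this maximum, then (8) would have exactly one nonzero term for some $\lambda$ just below $\lambda_p$. Therefore $q_p$ belongs to

$$W=\{q\in H:\nu_T(q)=\nu_{T'}(q)\text{ for some distinct }T,T'\in\mathcal U\}.$$

The restriction of the quadratic $\nu_T^2=|T|^2\|q-T/|T|\|^2$ to $H$ determines $|T|$, the projection of $T/|T|$ onto $H$, and its distance from $H$. It thus determines $T$ within $\mathcal T_{ab}$. So $W$ is a finite union of proper algebraic subsets of $H$, and $\dim W\le N-3$.

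Consider the semialgebraic set

$$\Big\{(q,p):\ q\in W,\ \text{the }G_z(q,\bar\nu(q))\text{ span }E,\ \sum_zp_zG_z(q,\bar\nu(q))=0,\ \sum_zp_z=1\Big\}.$$

Its fiber over each $q$ has dimension at most $|\mathcal Z|-N$. The dimension of a semialgebraic set is at most that of its base plus that of its largest fiber, and projection does not increase dimension (van den Dries, 1998, Chapter 4). The projection onto $p$ thus has dimension at most $|\mathcal Z|-3$. But it contains $\mathcal F'$, which has dimension $|\mathcal Z|-2$. This contradiction shows that $\mathcal U=\emptyset$.

Extend $Q_x=\sum_zx_zQ_z$ to all $x\in\mathbb R^{\mathcal Z}$. Taking the linear span of $\mathcal F$, we have proved

$$\sum_zx_z\big(r_a(z)-r_b(z)\big)=0\quad\Longrightarrow\quad Q_x(T)=Q_x(\sigma_{ab}T)\ \text{ for all }T.\tag{9}$$

### C.3 The linear form

If $\sum_zx_z\rho_z=0$, then (9) makes $Q_x$ invariant under all transpositions, so $Q_x=\bar Q_x$. Since the $\rho_z$ span $E$, there is a unique $\mu(T)\in E$ satisfying (4). Its average over each permutation orbit is zero. By (9), $\mu(T)-\mu(\sigma_{ab}T)$ is a multiple of $e_a-e_b$. Hence $\mu_a$ is invariant under all permutations fixing $a$.

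It remains to prove equivariance. Fix $T$ and set $A(a,i)=\mu_a(\pi T)$ for any $\pi$ with $\pi(i)=a$. This is well defined, and each row of $A$ sums to zero. Also $\sum_iA(\pi(i),i)=0$ for every $\pi$, because $\mu(\pi T)\in E$. Comparing two permutations that differ by a transposition gives

$$A(a,i)+A(b,j)=A(a,j)+A(b,i).$$

Averaging over $j$ gives $A(a,i)=A(b,i)$. Thus $\mu_{\pi(i)}(\pi T)=\mu_i(T)$, as required. ∎

## D Proof of Theorem 4(a)

Fix an input observed $k\ge1$ times. Put $t_i=\Pi\mathbf 1_{S_i}$ and $v=s\Pi q$. Every $t_i$ has norm $R_0=\sqrt{s(N-s)/N}$. The empirical equilibria correspond to the minimizers over $E$ of

$$\hat\Phi(v)=\sum_{i=1}^kh_\lambda(\|v-t_i\|).$$

**Reduction to a weighted vote.** Let $a$ be optimal and let $b$ have regret $\Delta>0$. Condition on the unordered pairs $\{S_i,\sigma S_i\}$. On the hyperplane $v_a=v_b$, the function $\hat\Phi$ depends only on these pairs. Choose a minimizer $v^0$ on the hyperplane as a function of the pairs, and let

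$$w_i=\min\{1,\lambda/\|v^0-t_i\|\},\qquad\zeta_i=(t_i)_a-(t_i)_b,\qquad I=\{i:\zeta_i\ne0\}.$$

The weights and $I$ are fixed by the conditioning. The signs $\zeta_i$, $i\in I$, are conditionally independent. By (3), each has conditional mean at least $\Delta/(3B)$.

The gradient of $\hat\Phi$ at $v^0$ is normal to the hyperplane, and its inner product with $e_a-e_b$ is $-\sum_iw_i\zeta_i$. By convexity, the learner can select $b$ only if

$$\sum_{i\in I}w_i\zeta_i\le0.\tag{10}$$

**The weights are comparable.** We construct an event $\mathcal E$, not depending on $b$, with $\Pr(\mathcal E^c)\le72/\sqrt k$, on which the weights indexed by $I$ are within a factor 15 of each other.

The point $v^0$ is a weighted average of projections of the $t_i$. Hence $1/\sqrt2\le\|v^0-t_i\|\le2R_0$ for $i\in I$. The ratio of two weights is at most $\sqrt{2N}$, so for $N\le109$ we take $\mathcal E$ to be the whole space.

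For $N\ge110$, let $\hat\Sigma=k^{-1}\sum_it_it_i^\top$ and $\mathcal E=\{\|\hat\Sigma\|_{\rm op}<R_0^2/36\}$. A uniform set has second moment $R_0^2\Pi/(N-1)$, so

$$\|\mathbb E\hat\Sigma\|_{\rm op}\le\frac{3R_0^2}{2(N-1)}<\frac{R_0^2}{72},\qquad\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F\le\frac{R_0^2}{\sqrt k}.$$

Markov's inequality gives the claimed probability.

At any $v$ with $\|v\|=R_0/2$, the clipping weights lie in some interval $[w,3w]$. On $\mathcal E$,

$$\langle\nabla\hat\Phi(v),v\rangle\ge wk\|v\|^2-3wk\|\hat\Sigma\|_{\rm op}^{1/2}\|v\|>0.$$

Convexity along rays gives $\|v^0\|<R_0/2$. The weights at $v^0$ are then within a factor 3.

**The error probability.** Comparability of the weights is determined by the conditioning. When it holds, Hoeffding's inequality bounds the conditional probability of (10) by

$$\exp\big(-|I|\Delta^2/(270B^2)\big).$$

The variable $|I|$ is binomial, with success probability at least $s(N-s)/(N(N-1))\ge s/(2N)$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we obtain

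$$\Pr(b\text{ is selected},\ \mathcal E)\le\exp\Big(-\frac{ks\Delta^2}{1080\,NB^2}\Big).$$

Our choice of $s$ gives $NB^2/s\le48\kappa$. Take a union bound over $b$, integrate the tail, and use that regret is at most 2. The expected regret at this input is at most

$$C\sqrt{\kappa\log N/(k+1)},$$

and this also holds for $k=0$ if $C\ge2$.

An input of probability $P(x)>0$ has $\mathbb E[1/(k+1)]\le1/(nP(x))$. Jensen's inequality and $\sum_x\sqrt{P(x)}\le\sqrt d$ finish the proof. Taking $s=1$ for arbitrary $J$ gives the same bound with $N$ in place of $\kappa$, as used in Table 1. ∎

## E Proof of Theorem 4(b) and (c)

By Theorem 3, the formulation has the form (4). For a vector $v$, let $\operatorname{top}_k(v)$ be the sum of its $k$ largest entries. This is nonnegative for $v\in E$. Put $k_1=\lceil J/2\rceil$ and $k_2=J-k_1+1$. Both lie in $[J/2,N/2]$. Define

$$M(v)=\operatorname{top}_{k_1}(v)+\operatorname{top}_{k_2}(-v).$$

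**Lemma 1.** Every $v\in E$ satisfies $\|v\|_\infty\le2M(v)$ and $\|v\|^2/N\le20M(v)^2/\kappa$.

*Proof.* Let $1\le k\le N/2$ and $t=\operatorname{top}_k(v_+)$. We claim that $t\le2\operatorname{top}_k(v)$. This is clear if $v$ has at least $k$ nonnegative entries. If it has only $j<k$, its negative entries have total magnitude $t$. The $k-j$ smallest of these magnitudes sum to at most $t(k-j)/(N-j)\le t/2$, which proves the claim.

The entries of $v_+$ outside its top $k$ are at most $t/k$, so $\|v_+\|^2\le t^2(1+N/k^2)$. Applying these bounds to $(v,k_1)$ and $(-v,k_2)$ gives the first assertion and

$$\|v\|^2/N\le4M(v)^2(1/N+4/J^2)\le20M(v)^2/\kappa.\qquad∎$$

**Nonnegativity limits the signal.** Call an outcome *balanced* if exactly $k_1$ experts are wrong. Apply $Q_z\ge0$ to a permutation of $T$ that places the $k_1$ largest entries of $\mu(T)$ on the wrong experts, the smallest entry on the true class, and the next $k_2-1$ smallest on the correct experts. For balanced $z$, (4) then gives

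$$\bar Q_z(T)\ge c\operatorname{top}_{k_1}(\mu(T))+(1-c)\operatorname{top}_{k_2}(-\mu(T))\ge cM(\mu(T)).\tag{11}$$

In particular, $\sum_TM(\mu(T))\le1/c$.

**The hard distributions.** Let $\delta=8\epsilon$ and $\beta=c/6$. Let $\mathcal A$ be the larger of the set of classes and the set of experts, so that $L=|\mathcal A|\ge\max\{3,N/2\}$. For one $a\in\mathcal A$, choose class probabilities $\eta$ and accuracies $\alpha_j$ as follows.

- If $a$ is a class, take $\eta=(1-\delta)\mathbf 1/K+\delta e_a$ and $\alpha_j=c+(1-\delta)/K$.
- If $a$ is an expert, take $\eta=\mathbf 1/K$ and $\alpha_j=c+1/K+\delta\,\mathbb I(K+j=a)$.

In both cases, $\bar r$ is a constant vector plus $\delta e_a$, and every $\alpha_j$ lies in $[\beta,1-\beta]$. We can therefore realize these marginals while using a fixed balanced correctness pattern with probability $\beta$. Call the resulting distribution $p^a$. Obtain the distributions for the other members of $\mathcal A$ by renaming.

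By anonymity, all the $Q_{p^a}$ have the same symmetrization $\bar Q$. By (4) and (11),

$$Q_{p^a}=\bar Q+\delta\mu_a,\qquad\bar Q(T)\ge\beta c\,M(\mu(T)).$$

Terms with $\bar Q(T)=0$ have $\mu(T)=0$ and can be omitted. Equivariance of $\mu$ and Lemma 1 give

$$\operatorname{KL}(Q_{p^a}\|\bar Q)\le\delta^2\sum_T\frac{\mu_a(T)^2}{\bar Q(T)}=\delta^2\sum_T\frac{\|\mu(T)\|^2}{N\bar Q(T)}\le\frac{20\delta^2}{\beta c\,\kappa}\sum_TM(\mu(T))\le\frac{120\delta^2}{c^3\kappa}.\tag{12}$$

**Testing.** Let the input be uniform. At each input $x$, use $p^{a_x}$, where the $a_x$ are independent and uniform on $\mathcal A$. Every action other than $a_x$ has regret $\delta$. A learner with expected regret at most $\delta/8$ must therefore identify $a_x$ with probability at least $7/8$ for some $x$.

Replace the target distribution at this input by $\bar Q$. The data become independent of $a_x$, so the success probability is at most $1/L$. The divergence between the two experiments is at most $n/d$ times (12). By data processing,

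$$\frac nd\cdot\frac{120\,(8\epsilon)^2}{c^3\kappa}\ge\frac78\log L-\log2\ge\frac15\log L\ge\frac1{10}\log N.$$

This proves (b).

For (c), equivariance makes $\mu(T)$ a multiple of $\Pi e_a$ whenever $T$ is a multiple of $e_a$. Then

$$\|\mu(T)\|^2\le2\|\mu(T)\|_\infty^2\le8M(\mu(T))^2.$$

So (12) holds with $N$ in place of $\kappa$, and the same testing argument applies. ∎
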